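# Monotone chaining and the limit theorems for two-stage M-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the rate theorem and the tightness theorem of Mallik, Banerjee and Michailidis for two-stage M-estimators. Tightness is proved under both of their entropy conditions, uniform and bracketing, from one elementary chaining lemma. The main observation is that the links of a chain of decreasing upper brackets are nonpositive. Their upper deviations are therefore sub-Gaussian under second moments alone, and the adaptive truncation used in bracketing proofs can be dropped. We also show by counterexample that the printed statements need three provisos, which we make explicit.

## 1. Introduction

In a two-stage design, a pilot estimate decides where the remaining observations are taken. The estimation proceeds in two steps:

1. A first sample produces an estimate $\hat\theta_n$.
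2. Fresh randomness, independent of $\hat\theta_n$, produces a criterion $\mathbb M_n(d,\theta)$. The final estimate minimizes $\mathbb M_n(\cdot,\hat\theta_n)$.

Mallik, Banerjee and Michailidis (2014), henceforth MBM, base the asymptotics of such estimators on two general results. Their Theorem 1 gives the rate of convergence. Their Theorem 2 gives asymptotic tightness of the localized criterion, under either uniform entropy or bracketing entropy, and carries most of the difficulty. The available routes to these results are as follows.

(1) MBM prove the rate theorem by shelling. For tightness under uniform entropy they carry $\hat\theta_n$ through a symmetrization for probabilities and quote a chaining inequality. They then prove a uniform law of large numbers for squared increments, using random $L_1$ nets and Orlicz norms. They do not write out the bracketing case.

(2) One can condition on $\hat\theta_n$, select a nearly worst sequence of values, and quote van der Vaart and Wellner (1996, Theorems 2.11.22 and 2.11.23). This moves the work into the quoted theorems. The first rests on a law of large numbers like the one in (1). The second rests on chaining with adaptive truncation, as in Ossiander (1987).

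(3) One can use local maximal inequalities. For uniform entropy, van der Vaart and Wellner (2011) derive an implicit inequality for the empirical radius of the class and solve it by concavity. For bracketing, the proofs in van der Vaart (1998, Lemma 19.34), Pollard (2002) and van de Geer and Lederer (2013) again use adaptive truncation. The recent notes of Sen (2026, Section 4.3) single out the bracketing inequality as the harder one and omit its proof.

Adaptive truncation is used because the links of a chain are unbounded, so the two-sided Bernstein inequality does not apply. One chooses a threshold at every scale and stops the chain, separately at each sample point, when a bracket becomes too wide. The resulting remainders must then be estimated and balanced against the thresholds.

We avoid all of these steps. To bound the empirical process from above, we approximate each function from above by a decreasing sequence. Every link is then nonpositive, and the upper deviation of a sum of nonpositive variables is sub-Gaussian. Lower deviations are handled by changing the sign of the class.

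The ingredients are known. The one-sided exponential bound is classical; see Maurer (2003). Nested brackets appear, followed by adaptive truncation, in van de Geer and Lederer (2013, Section 6.1), which is the closest earlier argument. The summation over scales is that of Dudley (1967). We are not aware of an earlier use of the sign of the links to eliminate the truncation. Under uniform entropy we borrow from van der Vaart and Wellner (2011, proof of Theorem 3.1) the idea of chaining the squared functions too. Doing this at a fixed scale leaves no implicit inequality to solve.

Section 2 states the results. Section 3 shows why the statements in MBM cannot be proved exactly as printed. Section 4 compares the arguments, and Appendix A contains the proofs.

## 2. Problem formulation and general results

Let $\mathbb M_n(d,\theta)$ be a random criterion and $M_n(d,\theta)$ a deterministic one, for $d\in\mathcal D$ and $\theta\in\Theta$. Fix $d_n\in\mathcal D$ and a map $d\mapsto\rho_n(d,d_n)\in[0,\infty)$. Let $\hat d_n(\theta)$ minimize $\mathbb M_n(\cdot,\theta)$ over $\mathcal D_\theta\subset\mathcal D$, measurably in $\theta$ and the second stage randomness. Put $\hat d_n=\hat d_n(\hat\theta_n)$.

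Throughout, $\hat\theta_n$ is independent of the second stage randomness, and for each $\tau>0$ there are nonrandom sets $\Theta_n^\tau$ with $P(\hat\theta_n\notin\Theta_n^\tau)<\tau$. The first stage enters the proofs only through Fubini's theorem. If $A_\theta$ is a second stage event whose indicator is jointly measurable, then

$$
P(A_{\hat\theta_n})\le \tau+\sup_{\theta\in\Theta_n^\tau}P(A_\theta). \tag{2.1}
$$

We write $E^*$ for outer expectation and $\lesssim$ for inequality up to an absolute constant.

**Theorem 1.** *Let $\kappa_n\in(0,\infty]$, and let $\phi_n(\delta)/\delta^\alpha$ be nonincreasing in $\delta$ for some $\alpha<2$. Suppose that for each $\tau>0$ there are positive constants $c_\tau,C_\tau,N_\tau$ with the following property. For $n>N_\tau$ and $\theta\in\Theta_n^\tau$, we have $d_n\in\mathcal D_\theta$,*

$$
M_n(d,\theta)-M_n(d_n,\theta)\ge c_\tau\rho_n^2(d,d_n)
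\quad\text{if } d\in\mathcal D_\theta,\ \rho_n(d,d_n)<\kappa_n, \tag{2.2}
$$

*and, for $0<\delta<\kappa_n$,*

$$
E^*\sup_{d\in\mathcal D_\theta,\ \rho_n(d,d_n)<\delta}
\big|(\mathbb M_n-M_n)(d,\theta)-(\mathbb M_n-M_n)(d_n,\theta)\big|
\le \frac{C_\tau\phi_n(\delta)}{\sqrt n}. \tag{2.3}
$$

*If $r_n^2\phi_n(1/r_n)=O(\sqrt n)$ and $P(\rho_n(\hat d_n,d_n)\ge\kappa_n)\to0$, then $r_n\rho_n(\hat d_n,d_n)=O_p(1)$.*

Taking $\kappa_n=\infty$ gives the last assertion of MBM's Theorem 1, in which no consistency is assumed. The proof, in Section A.1, uses only the truncated second moments of one real random variable.

For the localized criterion, let $V_1,\dots,V_n$ be i.i.d. with law $P$, realized as coordinates on a product space. Let $\mathbb P_n$ be their empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Write $\|\cdot\|_Q$ for the $L_2(Q)$ norm and $\|\cdot\|=\|\cdot\|_P$. Let $(\mathcal H,\tilde\rho)$ be a totally bounded semimetric space, and consider the following processes in $\ell^\infty(\mathcal H)$:

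$$
Z_n(h,\theta)=\frac1{\sqrt n}\sum_{i=1}^n f_{n,h,\theta}(V_i)
=\mathbb G_nf_{n,h,\theta}+\zeta_n(h,\theta),
\qquad \zeta_n(h,\theta)=\sqrt n\,Pf_{n,h,\theta}.
$$

Here $f_{n,h,\theta}(v)$ is measurable in $(v,\theta)$, and $\mathcal F_{n,\theta}=\{f_{n,h,\theta}:h\in\mathcal H\}$ has a measurable envelope $F_{n,\theta}$. The increments and the modulus of continuity are

$$
\begin{aligned}
\mathcal F_{n,\theta,\delta}&=\{f_{n,h_1,\theta}-f_{n,h_2,\theta}:\tilde\rho(h_1,h_2)<\delta\},\\
w_n(\delta,\theta)&=\sup_{\tilde\rho(h_1,h_2)<\delta}|Z_n(h_1,\theta)-Z_n(h_2,\theta)|.
\end{aligned}
$$

Let $N_{n,\theta}(u)$ denote either the uniform covering number or the bracketing number,

$$
\sup_Q N\big(u\|F_{n,\theta}\|_Q,\mathcal F_{n,\theta},L_2(Q)\big)
\qquad\text{or}\qquad
N_{[\,]}\big(u\|F_{n,\theta}\|,\mathcal F_{n,\theta},L_2(P)\big).
$$

The supremum is over discrete probability measures, and the bounds on radii and bracket sizes are nonstrict. For either choice, put

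$$
I_n^\tau(\varepsilon)=\sup_{\theta\in\Theta_n^\tau}\int_0^\varepsilon\sqrt{\log N_{n,\theta}(u)}\,du,
\qquad
I^\tau(0+)=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}I_n^\tau(\varepsilon).
$$

**Theorem 2.** *Assume the measurability described below. Suppose that, for all $\tau,\eta>0$ and all $\delta_n\downarrow0$,*

$$
b_\tau:=\limsup_n\sup_{\theta\in\Theta_n^\tau}\|F_{n,\theta}\|<\infty,
\qquad
\sup_{\theta\in\Theta_n^\tau}PF_{n,\theta}^2\,1[F_{n,\theta}>\eta\sqrt n]\to0, \tag{2.4}
$$

$$
\sup_{\theta\in\Theta_n^\tau}\ \sup_{g\in\mathcal F_{n,\theta,\delta_n}}Pg^2\to0, \tag{2.5}
$$

$$
\sup_{\theta\in\Theta_n^\tau}\ \sup_{\tilde\rho(h_1,h_2)<\delta_n}|\zeta_n(h_1,\theta)-\zeta_n(h_2,\theta)|\to0, \tag{2.6}
$$

$$
I_n^\tau(\infty)=O(1). \tag{2.7}
$$

*Then there is an absolute constant $C$ such that, for all $t,\tau>0$ and all $\delta_n\downarrow0$,*

$$
\limsup_n P\big(w_n(\delta_n,\hat\theta_n)>t\big)\le\tau+\frac{C\,b_\tau\, I^\tau(0+)}{t}. \tag{2.8}
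$$

*If $I^\tau(0+)=0$ for every $\tau$, the centered process $h\mapsto\mathbb G_nf_{n,h,\hat\theta_n}$ is asymptotically tight in $\ell^\infty(\mathcal H)$. In that case $Z_n(\cdot,\hat\theta_n)$ is asymptotically tight if and only if $\zeta_n(h,\hat\theta_n)=O_p(1)$ for each $h$.*

The measurability assumptions are those of MBM. Call a class $\mathcal G$ *$P$-measurable* if $\sup_{g\in\mathcal G}|\sum_{i\le n} e_ig(v_i)|$ is measurable for the completion of $P^n$, for every $e\in\{-1,1\}^n$. For $\mathcal G=\mathcal F_{n,\theta,\delta}$, this supremum is assumed jointly measurable in $(v_1,\dots,v_n,\theta)$. For $\theta\in\Theta_n^\tau$, the class of squares $\mathcal F_{n,\theta,\delta}^2$ is assumed $P$-measurable.

**Remark 1.** Conditions (2.4)–(2.7) are exactly the hypotheses of MBM, who assert tightness of $Z_n(\cdot,\hat\theta_n)$ from them alone. That assertion is false without the two provisos in the last paragraph of Theorem 2; see Section 3.

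The condition $I^\tau(0+)=0$ is the usual entropy condition for classes changing with $n$, as in the theorems quoted in (2) above. It holds for VC classes of bounded index, which are what MBM use in their applications. The drifts in those applications converge, so neither proviso affects them.

Theorem 2 is deduced in Section A.2 from the following inequality, which is proved in Section A.3.

**Proposition 1.** *Let $\mathcal G$ be a class of measurable functions with measurable envelope $G$. Suppose that $b=\|G\|<\infty$ and $\|g\|\le\sigma$ for all $g\in\mathcal G$. Let $N:(0,1]\to[1,\infty)$ be nonincreasing, and put*

$$
H=1+\log N,\qquad J(\varepsilon)=\int_0^\varepsilon\sqrt{H(u)}\,du.
$$

*Assume that $J(1)<\infty$ and that one of the following holds:*

- *(B) $N_{[\,]}(ub,\mathcal G,L_2(P))\le N(u)$ for all $u\in(0,1]$.*
- *(U) $\sup_QN(u\|G\|_Q,\mathcal G,L_2(Q))\le N(u)$ for all $u\in(0,1]$, and $\mathcal G$ and $\mathcal G^2$ are $P$-measurable.*

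*Then, for $0<\varepsilon\le1$ and $a>0$, with $L=PG^2\,1[G>a\sqrt n]$,*

$$
E^*\sup_{g\in\mathcal G}|\mathbb G_ng|
\lesssim bJ(\varepsilon)+\sqrt{H(\varepsilon)\big(\sigma^2+L+abJ(1)\big)}+aH(\varepsilon). \tag{2.9}
$$

## 3. Counterexamples to the printed statements

Two of the provisos are minor.

For Theorem 1, MBM use $d_n\in\mathcal D_\theta$ in the proof without listing it as a hypothesis. To see that it is needed, take $\mathcal D_\theta=\{1\}$, $d_n=0$, $\mathbb M_n=M_n=d^2$ and $\rho_n=|d|$. With $\kappa_n=2$, $\phi_n(\delta)=\delta$ and $r_n=\sqrt n$, every other hypothesis holds, but $r_n\rho_n(\hat d_n,d_n)=\sqrt n$.

For Theorem 2, the choice $f_{n,h,\theta}\equiv1$ satisfies (2.4)–(2.7) and gives $Z_n\equiv\sqrt n$. So the drift must be bounded.

The entropy proviso is more substantial. In Section A.2 of MBM, an entropy integral over an interval of length at most $\lambda$ is bounded by $\lambda$. This does not follow from (2.7), and the next example shows that no other argument can close the gap.

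Let $\Theta$ be a single point, let $\mathcal H=[0,1]$ with its usual metric, and let $V=(\xi_0,\xi_1,\dots)$ consist of independent uniform signs. Put

$$
m_n=\lceil n^{1/4}\rceil+2,\qquad
f_{n,h}(V)=\frac{\xi_{\lceil m_nh\rceil}}{\sqrt{\log m_n}},\qquad F_n\equiv1.
$$

**Proposition 2.** *These classes satisfy the measurability assumptions and (2.4)–(2.7), for both kinds of entropy, and have $\zeta_n\equiv0$. Nevertheless $Z_n$ is not asymptotically tight.*

The proof is in Section A.4.

## 4. Conclusions

*Bracketing.* The main simplification is here. The proof needs no thresholds at successive scales, no stopping index and no remainders from stopped chains. The Lindeberg condition enters once, at the root of the chain. Applied to the increments of a fixed class, the same argument gives the equicontinuity in Ossiander's central limit theorem.

*Uniform entropy.* The same chaining lemma, used twice, bounds both the process and its empirical radius. This replaces the symmetrization for probabilities, the entropy integrals with random endpoints and the separate net and Orlicz norm argument of MBM. It also avoids the concavity and implicit inequality arguments of van der Vaart and Wellner (2011).

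*Rates.* The gain here is smaller. An integral plays the part of the sum over shells, so no partition of the parameter space or union bound is needed.

*Quoted results.* The proofs of the theorems quote no maximal inequality and no Donsker theorem. They use only the two basic facts from empirical process theory stated next.

## Appendix A: Proofs

The following are Lemma 2.3.1 and Theorem 1.5.7 of van der Vaart and Wellner (1996), in the forms we need.

**Symmetrization.** Let $e_1,\dots,e_n$ be independent uniform signs, independent of the sample. For any class $\mathcal K$ of integrable functions,

$$
E^*\sup_{g\in\mathcal K}\Big|\sum_{i=1}^n\big(g(V_i)-Pg\big)\Big|
\le2E^*\sup_{g\in\mathcal K}\Big|\sum_{i=1}^ne_ig(V_i)\Big|.
$$

**Tightness criterion.** Let $Y_n$ be maps into $\ell^\infty(\mathcal H)$, with $(\mathcal H,\tilde\rho)$ totally bounded. Suppose that $Y_n(h)=O_p(1)$ for each $h$. Suppose also that $\sup_{\tilde\rho(h_1,h_2)<\delta_n}|Y_n(h_1)-Y_n(h_2)|\to0$ in outer probability for every $\delta_n\downarrow0$. Then $Y_n$ is asymptotically tight.

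### A.1. Proof of Theorem 1

Increasing $\alpha$ if necessary, assume $0\le\alpha<2$. Fix $\tau$, a large $n$ and $\theta\in\Theta_n^\tau$. Put

$$
\rho=\rho_n(\hat d_n(\theta),d_n),\qquad X=r_n\rho\,1[\rho<\kappa_n].
$$

Since $d_n\in\mathcal D_\theta$, we have $\mathbb M_n(\hat d_n(\theta),\theta)\le\mathbb M_n(d_n,\theta)$. Together with (2.2), this shows that $c_\tau\rho^2\,1[\rho<\delta]$ is at most the supremum in (2.3), for every $\delta<\kappa_n$.

Take $\delta=s/r_n$ with $1\le s<r_n\kappa_n$. As $\phi_n(s/r_n)\le s^\alpha\phi_n(1/r_n)$, we obtain

$$
E\,X^2\,1[X<s]\le A_\tau s^\alpha, \tag{A.1}
$$

with $A_\tau\ge1$ independent of $n$, $\theta$ and $s$. Because $X<r_n\kappa_n$, this bound extends to all $s\ge1$: by monotone convergence if $r_n\kappa_n>1$, and trivially otherwise.

For $t\ge1$ we have

$$
1[X\ge t]\le 2\int_t^\infty X^2\,1[X<s]\,s^{-3}\,ds,
$$

since the right side equals $1$ when $X\ge t$. Taking expectations and using (A.1) and (2.1) gives

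$$
P\big(r_n\rho_n(\hat d_n,d_n)\ge t\big)
\le P\big(\rho_n(\hat d_n,d_n)\ge\kappa_n\big)+\tau+\frac{2A_\tau}{2-\alpha}\,t^{\alpha-2}.
$$

Let $n\to\infty$, then $t\to\infty$, then $\tau\downarrow0$. $\square$

### A.2. Proof of Theorem 2

Fix $\tau$ and $\delta_n\downarrow0$. For large $n$ and $\theta\in\Theta_n^\tau$, apply Proposition 1 with

$$
\mathcal G=\mathcal F_{n,\theta,\delta_n},\qquad G=2F_{n,\theta},\qquad N=N_{n,\theta}^2.
$$

The required covers come from differences of centers in case (U). In case (B) they come from the brackets $[l-u',u-l']$ formed from pairs $[l,u]$, $[l',u']$. Moreover,

$$
J(\varepsilon)\le\varepsilon+\sqrt2\,I_n^\tau(\varepsilon),\qquad H(\varepsilon)\le J(1)^2/\varepsilon^2.
$$

Fix $\varepsilon$ and $a$. By (2.4) and (2.7), the quantities $b$, $J(1)$ and $H(\varepsilon)$ are bounded uniformly in $\theta\in\Theta_n^\tau$ and large $n$. By (2.4) and (2.5), $L$ and $\sigma=\sup_{\mathcal G}\|g\|$ tend to zero uniformly in $\theta$. In (2.9), let $n\to\infty$, then $a\downarrow0$, then $\varepsilon\downarrow0$. This gives

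$$
\limsup_n\sup_{\theta\in\Theta_n^\tau}E^*\sup_{g\in\mathcal F_{n,\theta,\delta_n}}|\mathbb G_ng|
\lesssim b_\tau I^\tau(0+).
$$

By (2.6), the same bound holds for $\limsup_n\sup_{\theta\in\Theta_n^\tau} E\,w_n(\delta_n,\theta)$. The modulus $w_n$ is jointly measurable, by the measurability assumption with $e=(1,\dots,1)$. Markov's inequality and (2.1) now give (2.8).

Suppose that $I^\tau(0+)=0$ for all $\tau$. Then $w_n(\delta_n,\hat\theta_n)\to0$ in probability. By (2.6), the modulus of $\zeta_n(\cdot,\hat\theta_n)$ tends to zero in outer probability, and hence so does that of the centered process. Chebyshev's inequality and (2.1) give

$$
\limsup_nP\big(|\mathbb G_nf_{n,h,\hat\theta_n}|>t\big)\le\tau+b_\tau^2/t^2,
$$

so the centered marginals are $O_p(1)$. The tightness criterion therefore applies to the centered process.

It applies to $Z_n(\cdot,\hat\theta_n)$ as well when every $\zeta_n(h,\hat\theta_n)$ is $O_p(1)$. Conversely, if $Z_n(\cdot,\hat\theta_n)$ is asymptotically tight, its marginals are $O_p(1)$, and hence so are those of the drift. $\square$

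### A.3. Proof of Proposition 1

For $s,a\ge0$, say that an integrable random variable $X$ has *type $(s,a)$* if

$$
E\exp(\lambda X)\le\exp(\lambda^2s^2)\qquad\text{whenever }\lambda>0\text{ and }\lambda a\le1.
$$

When $a=0$, every $\lambda>0$ is allowed. We need two examples.

**(i)** If $g\le a\sqrt n$ and $\|g\|\le s$, then $\mathbb G_ng$ has type $(s,a)$. Indeed, $\exp(x)\le1+x+x^2$ for all $x\le1$, so

$$
P\exp(\lambda g/\sqrt n)\le\exp\big(\lambda Pg/\sqrt n+\lambda^2s^2/n\big).
$$

Now center and take the $n$th power. No lower bound on $g$ is required.

**(ii)** If $t\in\mathbb R^n$ has Euclidean norm $|t|\le s$, then $\langle e,t\rangle$ has type $(s,0)$. This follows from $\cosh x\le\exp(x^2)$.

Put $\varepsilon_k=2^{-k}\varepsilon$ and $H_k=H(\varepsilon_k)$. Note that $2N(\varepsilon_k)\le\exp(H_k)$ and $\varepsilon\sqrt{H(\varepsilon)}\le J(\varepsilon)$.

**Lemma 1.** *Let $s,a,\beta\ge0$. Suppose that $X_t\le X_{t,0}+\dots+X_{t,m}+z_m$ for all indices $t$ and all $m\ge0$, where the constants $z_m$ tend to zero. Suppose that, for each $k$, at most $\exp(H_0+\dots+H_k)$ distinct random variables occur among the $X_{t,k}$. If each $X_{t,0}$ has type $(s,a)$, and each $X_{t,k}$ with $k\ge1$ has type $(3\varepsilon_k\beta,0)$, then*

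$$
E^*\sup_tX_t\le2s\sqrt{H(\varepsilon)}+aH(\varepsilon)+24\beta J(\varepsilon).
$$

*Proof.* Consider at most $\exp(K)$ variables of type $(s,a)$, where $K>0$. By Jensen's inequality, their expected maximum is at most $K/\lambda+\lambda s^2$. The choice $1/\lambda=a+s/\sqrt K$ bounds this by $2s\sqrt K+aK$. If $a=s=0$, let $\lambda\to\infty$ instead.

Apply this bound at each level. Level $0$ contributes the first two terms. The other levels contribute at most

$$
6\beta\sum_{k\ge1}\varepsilon_k\sum_{j\le k}\sqrt{H_j}
\le12\beta\sum_{j\ge0}\varepsilon_j\sqrt{H_j}
\le24\beta J(\varepsilon),
$$

because $H\ge H_j$ on $(\varepsilon_j/2,\varepsilon_j]$. Let $m\to\infty$. $\square$

**Case (B).** For each $k$, cover $\mathcal G\cup(-\mathcal G)$ by at most $\exp(H_k)$ brackets of size at most $\varepsilon_kb$. For $g$ in this class, let $U_k(g)$ be the upper end of a level $k$ bracket containing $g$. Set

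$$
v_k=v_k(g)=\min\{G,U_0(g),\dots,U_k(g)\}.
$$

Then $G\ge v_0\ge v_1\ge\dots\ge g$ and $\|v_k-g\|\le\varepsilon_kb$. In particular,

$$
\mathbb G_ng\le\mathbb G_nv_m+\sqrt n\,P(v_m-g)\le\mathbb G_nv_m+\sqrt n\,\varepsilon_mb.
$$

With $\Gamma=G\,1[G>a\sqrt n]$, it follows that

$$
\mathbb G_ng-\mathbb G_n\Gamma
\le\mathbb G_n(v_0-\Gamma)+\sum_{k=1}^m\mathbb G_n(v_k-v_{k-1})+\sqrt n\,\varepsilon_mb.
$$

We check the hypotheses of Lemma 1 with $\beta=b$.

- The level $k$ term is determined by $U_0(g),\dots,U_k(g)$. There are therefore at most $\exp(H_0+\dots+H_k)$ such terms.
- The root satisfies $v_0-\Gamma\le G-\Gamma\le a\sqrt n$ and $\|v_0-\Gamma\|\le\varepsilon b+\sigma+\sqrt L$. By (i), its term has type $(\varepsilon b+\sigma+\sqrt L,\,a)$.
- Each link satisfies $g-v_{k-1}\le v_k-v_{k-1}\le0$, so it is nonpositive and has norm at most $2\varepsilon_kb$. By (i), its term has type $(3\varepsilon_kb,0)$.

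Since $E\,\mathbb G_n\Gamma=0$ and both signs of $g$ are included, the lemma gives

$$
E^*\sup_{g\in\mathcal G}|\mathbb G_ng|
\le26\,bJ(\varepsilon)+2(\sigma+\sqrt L)\sqrt{H(\varepsilon)}+aH(\varepsilon).
$$

This implies (2.9).

**Case (U).** Suppose first that a set $T\subset\mathbb R^n$ can be covered by at most $N(u)$ balls of radius $u\beta$, for every $u\in(0,1]$. Cover $T\cup(-T)$ by at most $\exp(H_k)$ balls of radius $\varepsilon_k\beta$, and let $\pi_kt$ be the center of one containing $t$. By (ii), Lemma 1 applies to $X_t=\langle e,t\rangle$ with

$$
X_{t,0}=\langle e,\pi_0t\rangle,\qquad
X_{t,k}=\langle e,\pi_kt-\pi_{k-1}t\rangle,\qquad
z_m=\sqrt n\,\varepsilon_m\beta.
$$

The root has type $(\sup_T|t|+\varepsilon\beta,\,0)$. Hence

$$
E_e\sup_{t\in T}|\langle e,t\rangle|
\le2\sqrt{H(\varepsilon)}\,\sup_{t\in T}|t|+26\beta J(\varepsilon). \tag{A.2}
$$

Given the sample, take

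$$
T=\{n^{-1/2}(g(V_1),\dots,g(V_n)):g\in\mathcal G\},\qquad
\beta=\|G\|_{\mathbb P_n},\qquad R=\sup_{t\in T}|t|.
$$

Then $R\le\beta$ and $E\beta\le b$. The two $P$-measurability assumptions make $R$ measurable and allow us to integrate over the signs first in what follows. Symmetrization and (A.2) give

$$
E^*\sup_{g\in\mathcal G}|\mathbb G_ng|\lesssim\sqrt{H(\varepsilon)\,ER^2}+bJ(\varepsilon). \tag{A.3}
$$

To bound $ER^2$, apply $\psi(x)=\min(x^2,a^2)$ to each coordinate. This map is $2a$-Lipschitz and satisfies $\psi(x)\le a|x|$. Thus $\psi(T)$ has the covering property above with $2a\beta$ in place of $\beta$, and its elements have norm at most $a\beta$. By (A.2) with $\varepsilon=1$,

$$
E_e\sup_{t\in T}|\langle e,\psi(t)\rangle|\le54\,a\beta J(1).
$$

Also, $\sum_i|t_i^2-\psi(t_i)|\le\mathbb P_nG^2\,1[G>a\sqrt n]$ for every $t\in T$, and the right side has mean $L$. Since $R^2=\sup_g\mathbb P_ng^2$, symmetrization yields

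$$
ER^2\le\sigma^2+2E\sup_{t\in T}\Big|\sum_ie_it_i^2\Big|
\le\sigma^2+108\,abJ(1)+2L.
$$

Substituting this in (A.3) proves (2.9). $\square$

### A.4. Proof of Proposition 2

Write $m=m_n$ and $c=(\log m)^{-1/2}\le1$. The class has $m+1$ members, so measurability is automatic. Each member has mean zero and is bounded by $c\to0$, which gives (2.4)–(2.6).

For either kind of entropy, $N_n(u)\le m+1$ for all $u$, and $N_n(u)=1$ for $u>2c$. Therefore

$$
\int_0^\infty\sqrt{\log N_n(u)}\,du\le2c\sqrt{\log(m+1)}=O(1),
$$

which is (2.7).

The values of $Z_n$ are $cS_0,\dots,cS_m$, where the $S_j$ are independent and each is $n^{-1/2}$ times a sum of $n$ independent signs. Let $\Phi$ be the standard normal distribution function. By the Berry–Esseen theorem,

$$
p_n:=P\big(S_0>\sqrt{\log m}\big)=1-\Phi\big(\sqrt{\log m}\big)+O(n^{-1/2}).
$$

Since $1-\Phi(\sqrt{\log m})\sim(2\pi m\log m)^{-1/2}$ and $m/\sqrt n\to0$, we have $mp_n\to\infty$. Consequently,

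$$
P\Big(\sup_hZ_n(h)\le1\Big)=(1-p_n)^{m+1}\to0.
$$

On the other hand, $EZ_n(h)^2=c^2\to0$ for every $h$. An asymptotically tight sequence whose marginals tend to zero converges weakly to zero in $\ell^\infty(\mathcal H)$ (van der Vaart and Wellner, 1996, Theorem 1.5.4). This contradicts the last display. $\square$

## References

Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* **1**, 290–330.

Mallik, A., Banerjee, M. and Michailidis, G. (2014). M-estimation in multistage sampling procedures. arXiv:1401.1403. All references are to the January 2014 version.

Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* **4**, Article 15.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* **15**, 897–919.

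Pollard, D. (2002). Maximal inequalities via bracketing with adaptive truncation. *Ann. Inst. H. Poincaré Probab. Statist.* **38**, 1039–1052.

Sen, B. (2026). A gentle introduction to empirical process theory and applications. arXiv:2612.41836.

van de Geer, S. and Lederer, J. (2013). The Bernstein–Orlicz norm and deviation inequalities. *Probab. Theory Related Fields* **157**, 225–250. arXiv:1111.2450.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

van der Vaart, A. W. and Wellner, J. A. (2011). A local maximal inequality under uniform entropy. *Electron. J. Stat.* **5**, 192–203. arXiv:1012.5533.
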